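# The Price of Robust Borrowing: Minimax Rates for Heterogeneous Treatment Effects in Randomized Trials with External Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** External data should improve the estimation of heterogeneous treatment effects when they are aligned with a randomized trial, and do no harm otherwise. We determine how much any learner can gain from external controls under this requirement, for every smooth effect scale, in a Hölder model with known covariate densities. On collapsible scales, such as the risk difference, external controls cannot improve the rate of convergence. On every other scale, including the odds ratio, they can improve it polynomially. With $n$ trial participants and $N$ external controls, the optimal pointwise rate is governed by $n^2$ for trial-only learners, by $N^2$ for learners that trust the external data, and by $nN$ for robust learners. Under integrated error, robustness is free unless the baseline risk is very rough. We construct a learner that attains the optimal robust rate without knowing whether the data are aligned or how smooth the baseline is. The upper and lower bounds match, including logarithmic factors.

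## 1 INTRODUCTION

Few trials are large enough to estimate conditional treatment effects precisely, which makes external data attractive. Karlsson et al. (2026) proposed the QR-learner, which borrows such data and still targets the conditional average treatment effect (CATE) of the trial when the two sources disagree. They observed that its gain levels off as the external sample grows, and asked about more direct strategies. This raises a question about all procedures: how much can be gained from aligned external data by a learner that must not be harmed by misaligned data?

The answer depends on the scale of the effect. The QR-learner uses a pseudo-outcome that is unbiased for the conditional mean difference whatever the baseline risk. Effects on binary outcomes are often reported as odds ratios, for which no such pseudo-outcome exists. Unresolved variation in baseline risk attenuates an odds ratio even under randomization. A large external sample can measure this variation, but the trial must then confirm that it is present in the trial population too. We show that this confirmation is the limiting step and find its cost.

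**Contributions** Let the covariates have dimension $d$, the baseline risk smoothness $\beta$, and the effect smoothness $\gamma$. Put
$$\delta_0=n^{-\gamma/(2\gamma+d)},\qquad \kappa=2+\frac d\gamma+\frac d{2\beta},\qquad \kappa_0=2+\frac d{2\beta}.$$
On collapsible scales, the optimal root mean squared error is the usual regression rate $\delta_0$ for every $N$. On any other scale, with aligned data, it is the larger of $\delta_0$ and the entry below. The middle row also carries a logarithm, which we determine.

| Learners | Pointwise error | Integrated error |
|---|---|---|
| Trial-only | $(n^2)^{-1/\kappa}$ | $(n^2)^{-1/\kappa}$ |
| Robust to misalignment | $(nN)^{-1/\kappa}$ | $(N^2)^{-1/\kappa}\vee(nN)^{-1/\kappa_0}$ |
| Unrestricted | $(N^2)^{-1/\kappa}$ | $(N^2)^{-1/\kappa}$ |

The middle row is the main result. Its lower bound needs only a weak form of robustness (Section 4.3). The matching learner keeps the optimal adaptive trial-only rate at every baseline smoothness, under every external outcome distribution (Section 4.4).

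## 2 RELATED WORKS

Schuler et al. (2022), Asiaee et al. (2023) and Karlsson et al. (2026) use external data to reduce variance on the difference scale. Yang et al. (2023) test before pooling in a parametric model. Chakraborty and Maity (2026) study the cost of adapting to unknown source biases in transfer learning. We know of no earlier minimax theory for robust borrowing on non-collapsible scales.

Non-collapsibility is classical (Gail et al., 1984; Greenland et al., 1999). Colnet et al. (2023) relate it to generalizability, and Kenah (2025) to curved contour lines. Orthogonal learners for odds ratios were developed by Gao and Hastie (2021) and Ge and Díaz (2026). The remainder of such learners is quadratic in the nuisance error, hence of order $n^{-2\beta/(2\beta+d)}$ in our model. This is slower than $n^{-2/\kappa}$ whenever the latter exceeds $\delta_0$.

The trial-only exponent has appeared in other problems. Shen et al. (2020) found it for univariate variance functions. Kennedy et al. (2024) found it for the CATE under an unknown, rough propensity score, and Liu and Neykov (2026) treated global losses. Here it arises although the propensity score is known.

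We borrow several techniques. Our cubic correction adapts the estimator of integral functionals of Kerkyacharian and Picard (1996); see also Robins et al. (2008). Adaptation uses the method of Lepski (1990). The lower bounds combine localized mixtures (Birgé and Massart, 1995; Kennedy et al., 2024) with the constrained risk argument of Brown and Low (1996), which Efromovich and Low (1996) applied to quadratic functionals.

## 3 PROBLEM SETTING

**Notation** Let $X\in[0,1]^d$ be the covariates, $A\in\{0,1\}$ the treatment, and $Y\in[0,1]$ the outcome. The source is $S=1$ for the trial and $S=0$ for the external data. Write
$$g_a(x)=\mathbb E[Y\mid X=x,A=a,S=1],\qquad p=g_0,\qquad q(x)=\mathbb E[Y\mid X=x,A=0,S=0].$$
The symbols $\lesssim$, $\asymp$, $c$ and $C$ involve constants that do not depend on $n$ or $N$.

**Study design and data structure** We observe $n$ i.i.d. trial participants and, independently, $N\ge n$ i.i.d. external controls. Remark 1 covers external data with both arms. All results hold for sufficiently large $n$, uniformly in $N$. The lower bounds use only binary outcomes.

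### 3.1 Identification of Causal Effects on a General Scale

**Condition 1 (Randomized trial).** In the trial, $Y=Y^A$ and $Y^a\perp A\mid X$. The propensity score $e(X)$ is known and bounded away from 0 and 1.

**Condition 2 (Covariate distributions).** The covariate densities of the two sources are known, bounded, and bounded away from zero. They may differ.

**Condition 3 (Effect scale).** There are nondegenerate compact intervals $\mathcal I\subset(0,1)$ and $\mathcal E\subset\mathbb R$, and a known function $T$ that is $C^\infty$ near $\mathcal I\times\mathcal E$, with $0<T<1$ and $\partial_2T>0$ there. The baseline $p$ takes values in $\mathcal I$, and
$$g_1(x)=T\{p(x),\tau(x)\},\qquad \tau(x)\in\mathcal E .$$

Conditions 1 and 3 identify the conditional effect $\tau$. The CATE corresponds to $T(p,t)=p+t$, the log risk ratio to $T(p,t)=pe^t$, and the log odds ratio to $T(p,t)=pe^t/(1-p+pe^t)$.

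We call the scale *collapsible* if $T(\cdot,t)$ is affine on $\mathcal I$ for every $t\in\mathcal E$. Equivalently, merging strata with a common effect preserves that effect. The logit, probit and complementary log-log scales are non-collapsible.

A function is *$\beta$-smooth* if its derivatives up to order $\lceil\beta\rceil-1$ are bounded by $L$, and those of that order are Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$. We fix $L>1+\max_{\mathcal E}|t|$.

**Condition 4 (Smoothness).** The baseline $p$ is $\beta$-smooth and the effect $\tau$ is $\gamma$-smooth.

**Condition 5 (Alignment).** $q=p$.

Condition 5 follows from transportability and ignorability in the external population. Let $\mathcal M_\beta$ be the laws satisfying Conditions 1–4; their external outcome distribution is arbitrary. Let $\mathcal A_\beta\subset\mathcal M_\beta$ be the aligned laws.

The risk is $R(\hat\tau)=(\mathbb E\|\hat\tau-\tau\|^2)^{1/2}$, for one of two losses. The *pointwise* loss has $\|f\|=|f(x_0)|$ at a fixed $x_0$. The *integrated* loss has $\|f\|^2=\mathbb E[f(X)^2\mid S=1]$.

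## 4 THE LIMITS OF AUGMENTING TRIALS WITH EXTERNAL DATA

### 4.1 Which Scales Admit a Robust Pseudo-risk

Theorem 1 of Karlsson et al. (2026) gives a risk that the CATE minimizes whatever the baseline. The convex level set argument from elicitation theory (Gneiting, 2011) shows how far this property extends (proof in Appendix A.1).

**Lemma 1.** *Fix $x$ and let $Y$ be binary. The scale is collapsible if and only if there is a loss $\mathcal L(t;A,Y)$ such that, for all $(p(x),\tau(x))\in\mathcal I\times\mathcal E$, the unique minimizer over $\mathcal E$ of $\mathbb E[\mathcal L(t;A,Y)\mid X=x,S=1]$ is $\tau(x)$.*

### 4.2 What Trusted External Data Can Achieve

The same distinction decides whether external controls can change the rate (proof in Appendix A.4).

**Theorem 1.** *The following hold for both losses.*

*(a) On a collapsible scale, $\inf_{\hat\tau}\sup_{\mathcal A_\beta}R(\hat\tau)\asymp\delta_0$, and a trial-only learner attains this rate.*

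*(b) On a non-collapsible scale, $\inf_{\hat\tau}\sup_{\mathcal A_\beta}R(\hat\tau)\asymp\delta_0\vee N^{-2/\kappa}$. Among trial-only learners, the minimax rate is $\delta_0\vee n^{-2/\kappa}$.*

### 4.3 The Price of Robustness

Call a learner **$\Lambda$-robust** if $R(\hat\tau)\le\Lambda\delta_0$ whenever $p$ and $\tau$ are both constant, whatever the external outcome distribution. This is a weak requirement: separate local regressions in the two trial arms satisfy it.

For $k\ge2$, define
$$\rho_k(z)=\min\{\delta\ge\delta_0:\ z\delta^k\ge1+\log(\delta/\delta_0)\}.$$
Every larger $\delta$ also satisfies the inequality. We have $\rho_k(z)=\delta_0$ if $z^{-1/k}\le\delta_0$. For $z\ge n^2$, we have $\rho_k(z)\asymp(\log n/z)^{1/k}$ if $z^{-1/k}$ exceeds $\delta_0$ by a fixed power of $n$. Set
$$r_\beta(N)=\begin{cases}\rho_\kappa(nN)&\text{for the pointwise loss,}\\ N^{-2/\kappa}\vee\rho_{\kappa_0}(nN)&\text{for the integrated loss.}\end{cases}$$

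**Theorem 2.** *On a non-collapsible scale, for either loss and any fixed $\beta,\Lambda>0$, every $\Lambda$-robust learner satisfies*
$$\sup_{\mathcal A_\beta}R(\hat\tau)\gtrsim r_\beta(N).$$

The proof, in Appendix A.5, compares two situations with the same rapidly oscillating external baseline. In one, the trial shares the oscillation. In the other, the trial baseline is constant and the effect is shifted so that single observations have the same law. Only groups of nearby units that include a trial participant can distinguish the two. The number of such groups is proportional to $nN$.

### 4.4 The PV-learner Algorithm

The *propose-and-validate* learner, or PV-learner, computes one estimate from the trial alone and another that trusts the external controls. It keeps the second if that estimate passes two checks against the trial. The construction is repeated over a grid of target accuracies $\delta$.

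**Samples** From each source, take a Poisson number of units with mean half the sample size. Thin them using the known densities and propensity score, and split them at random. If too few units are available, which has probability $O(e^{-cn})$, return a constant.

This gives any fixed number of independent Poisson processes of constant intensity: $cn$ for each trial arm and $cN$ for the external controls. We call a process of intensity $c\nu$ a *sample of size $\nu$*, and write
$$\int\varphi\,d\mu=(c\nu)^{-1}\sum_iY_i\varphi(X_i).$$

For $k\ge1$, take the coarsest dyadic partition of $[0,1]^d$ with at least $k$ cubes. Let $\Pi_k$ be the orthogonal projection onto piecewise polynomials of degree at most $d$ on this partition. Write $p_k=\Pi_kp$ and $q_k=\Pi_kq$. A sample with mean function $q$ gives the unbiased estimate $\hat q_k(x)=\int\Pi_k(x,y)\,d\mu(y)$.

**Windows** Let $\delta$ range over the values $2^j\delta_0$, $j\ge0$, below a small constant. Let $H$ be the power of $1/2$ in $[\delta^{1/\gamma},2\delta^{1/\gamma})$. The *windows* are dyadic cubes of side $H$: all of them for the integrated loss, and the one containing $x_0$ for the pointwise loss. Let $m$ be their number, and put
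$$\ell=1+\log(\delta/\delta_0),\qquad \ell'=1\vee(\ell/\sqrt m).$$
The *blocks* $Q$ are the cubes of the partition for $\Pi_{n\sqrt\delta}$ that lie in the windows. By construction,
$$nH^d\delta^2\ge\ell\ge\ell',\qquad |Q|/H^d\le\delta/\ell.\tag{1}$$

Write $\langle\cdot\rangle_w$ for the Lebesgue average over a window $w$. Let $u$ be a vector of polynomials forming an orthonormal basis, under this average, of the polynomials of degree less than $\gamma$.

Enlarge $\mathcal E$ slightly to a compact interval $\mathcal E'$ with $\partial_2T>0$ on $\mathcal I\times\mathcal E'$. Extend $T$ smoothly from this set to $\mathbb R^2$, with compact support. Let $\Theta$ be the compact convex set of $\theta$ with $\theta^\top u\in\mathcal E'$ on $w$; by rescaling, it does not depend on $w$ or $H$. We estimate $\tau$ on $w$ by approximately solving
$$M_w(\theta):=\big\langle u\{T(p,\theta^\top u)-g_1\}\big\rangle_w=0 .$$
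Functions of $\theta$ are regarded as elements of the Sobolev Hilbert space $\mathcal H$ of order $\dim\theta$ on a cube containing $\Theta$. Its norm controls the supremum norm. For a family $z=(z_w)$, let $\|z\|_m^2=m^{-1}\sum_w|z_w|^2$.

**The moment statistic** This statistic uses *anchor* samples of size $\nu_0$, *auxiliary* samples of size $\nu\ge\nu_0$, and a resolution $J\in[\nu,\nu^2\delta]$. We describe it with anchor mean $p$ and auxiliary mean $q$. It is also used with a single source in both roles.

Put $K=\sqrt{J\nu}$ and $k_0=\nu\sqrt\delta$. Let the pilot $\bar q$ be $\hat q_{k_0}$ truncated to $[0,1]$. Define
$$b=p-\bar q,\qquad b_k=q_k-\bar q,\qquad c_j=u\,\partial_1^jT(\bar q,\theta^\top u)/j!,$$
$$F=c_0+c_1b+c_2(2bb_J-b_J^2)+c_3\big\{3bb_K^2-2b_K^3+3b_\nu(2bb_J-2bb_K-b_J^2+b_K^2)\big\}.\tag{2}$$
Each monomial contains $b$ at most once. We estimate $\int_Q(F-ug_1)\,dx$ by making three replacements, using an independent sample for every factor:

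- $b\,dx$ becomes $d\mu-\bar q\,dx$, for an anchor sample $\mu$;
- each $b_k$ becomes $\hat q_k-\bar q$, for an auxiliary sample;
- $g_1\,dx$ becomes $d\mu$, for a treated sample.

Call the result $U_Q\in\mathcal H$. It is unbiased given the pilot. A *sum clipped at level $\ell$* is formed by projecting each summand onto the ball of radius $2C_0\delta/\ell$ before adding.

**Algorithm** Define
$$J_{\rm tr}=\frac{n^2H^d\delta^2}{\ell'},\qquad J_{\rm ex}=\min\Big\{\frac{N^2H^d\delta^2}{\ell'},\ \frac{nNmH^d\delta^2}{\ell}\Big\}.$$
By (1) and $\ell\le m\ell'$, we have $n\le J_{\rm tr}\le n^2\delta$, $N\le J_{\rm ex}\le N^2\delta$, and $J_{\rm tr}\le J_{\rm ex}$.

1. *Propose.* Let $\hat M_w$ be the sum of $U_Q/H^d$ over $Q\subset w$, clipped at level $\ell'$. Let $\hat\theta_w$ minimize $|\hat M_w|$ over $\Theta$. Compute $\hat\theta^{\rm tr}$ with trial controls in both roles and $J=J_{\rm tr}$. Compute $\hat\theta^{\rm ex}$ with external controls in both roles and $J=J_{\rm ex}$.

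2. *Validate.* Put $\omega=(\hat\theta^{\rm ex}-\hat\theta^{\rm tr})/\|\hat\theta^{\rm ex}-\hat\theta^{\rm tr}\|_m$, with $0/0=0$. On fresh samples, compute $U_Q$ with trial anchors, external auxiliaries and $J=J_{\rm ex}$. Using independent samples for the factors in the same way, compute an unbiased estimate $V_Q$ of $\int_Q\Gamma$, where
$$\Gamma=p\,(p_{J_{\rm tr}}-q_{J_{\rm tr}}-q_{J_{\rm ex}})+q_{J_{\rm ex}}^2 .$$
Form the following sums, clipped at level $\ell$:
$$Z_1=\sum_w\sum_{Q\subset w}\frac{\omega_w^\top U_Q(\hat\theta_w^{\rm ex})}{mH^d},\qquad Z_2=\sum_w\sum_{Q\subset w}\frac{|\omega_w|V_Q}{mH^d}.$$
Choose $\hat\theta^{\rm ex}$ if $Z_1\vee Z_2\le C_1\delta$, and $\hat\theta^{\rm tr}$ otherwise. Let $\hat\tau_\delta$ be the corresponding piecewise polynomial.

3. *Select the accuracy.* Return $\hat\tau_\delta$ for the smallest $\delta$ such that $\|\hat\tau_\delta-\hat\tau_{\delta'}\|\le2C_2\delta'$ for all grid values $\delta'\ge\delta$.

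The same samples are reused across $\delta$. The constants $C_0,C_1,C_2$ are chosen sufficiently large, in that order. They depend only on $d,\gamma,L$ and the known quantities in Conditions 1–3.

**Theorem 3.** *For either loss, the PV-learner does not depend on $\beta$, and for every $\beta>0$ it satisfies*
$$\sup_{\mathcal M_\beta}R(\hat\tau)\lesssim r_\beta(n),\qquad \sup_{\mathcal A_\beta}R(\hat\tau)\lesssim r_\beta(N).$$

The proof is in Appendix A.6. Since $r_\beta(n)=\delta_0$ for $\beta\ge d/4$, the learner is $\Lambda$-robust for some constant $\Lambda$. On non-collapsible scales, Theorem 2 then shows that the second bound is optimal.

The first bound says that misaligned data cost nothing in rate on these scales. For the integrated loss, $r_\beta(n)\asymp\delta_0\vee n^{-2/\kappa}$ is the trial-only minimax rate. For the pointwise loss, Theorem 2 with $N=n$ shows that adaptive trial-only learners must pay the same logarithm.

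**Remark 1.** Suppose the external data contain both arms, with a known propensity score bounded away from 0 and 1. Let alignment mean that both regression functions agree with those of the trial. For the pointwise loss, Theorems 2 and 3 are unchanged, and no robust learner improves on $\delta_0$ on any scale (Appendix A.7).

**Remark 2.** It suffices to know the covariate densities within a factor $1+O(\delta_0)$. In particular, they may be unknown if they are Hölder of order greater than $\gamma$ (Appendix A.7).

## 5 EXAMPLE: THE CONDITIONAL ODDS RATIO

For the log odds ratio, $\partial_1^2T=-2e^t(e^t-1)/(1-p+pe^t)^3$, which vanishes only at $t=0$. Put $N_*=\delta_0^{-d/(2\beta)}$. The trial alone attains $\delta_0$ exactly when $N_*\lesssim n$. Otherwise, the theorems give the order of $N$ that is necessary and sufficient to attain $\delta_0$.

| Learners | Required $N$ | For $d=\gamma=6$, $\beta=1/2$ |
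|---|---|---|
| Unrestricted | $\sqrt{nN_*}$ | $n^{3/2}$ |
| Robust, integrated loss | $\sqrt{nN_*}\vee N_*\delta_0^{d/\gamma}$ | $n^{5/3}$ |
| Robust, pointwise loss | $N_*$ | $n^2$ |

In the last column, external controls improve the error from $n^{-2/9}$ to $n^{-1/3}$. Comparing exponents also shows that robustness is free for the integrated loss, at every $N$, exactly when $d/(2\beta)\le2+3d/\gamma$.

## 6 DISCUSSION

For the CATE, external controls can improve only the constant in the minimax risk. This agrees with the saturation observed by Karlsson et al. (2026). On non-collapsible scales, they can improve the exponent, and part of that improvement is compatible with protection against arbitrary misalignment.

The results have limitations. They concern rates, and the PV-learner is a theoretical construction whose sample splitting would be costly in small trials. We take $\gamma$ and $L$ as known. The upper bounds also require accurate covariate densities. The lower bounds remain valid without that knowledge, but need not be sharp; see Hou and Li (2026) for the role of the design density in CATE estimation.

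## A PROOFS AND DERIVATIONS

### A.1 Proof of Lemma 1

Suppose $T(p,t)=\alpha_0(t)+\alpha_1(t)p$. Let $\psi_1=AY/e(x)$ and $\psi_0=(1-A)Y/\{1-e(x)\}$. Take $\mathcal L$ to be an antiderivative in $t$ of $\alpha_0(t)+\alpha_1(t)\psi_0-\psi_1$. The expected loss has derivative $T(p,t)-g_1$, which has the sign of $t-\tau(x)$.

Conversely, if the scale is non-collapsible, then $\partial_1^2T\neq0$ at some interior point $(p_*,t_*)$. For small $a\ne0$, the midpoint of the two pairs $(p_*\pm a,\,T(p_*\pm a,t_*))$ is $(p_*,T(p_*,t'))$ for some $t'\in\mathcal E\setminus\{t_*\}$. Expected loss is affine in $(g_0,g_1)$. If $t_*$ minimizes it at both pairs, it also minimizes it at the midpoint, where the effect is $t'$. ∎

### A.2 Auxiliary Results for the Upper Bounds

All estimates are bounded, so failure of the Poisson construction adds only $O(e^{-cn})$ to the squared risk. We therefore work with exact Poisson samples. Statistics from different blocks are then independent, because every partition used refines the blocks.

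We may assume $\beta\le d$, since the rates are constant for $\beta\ge d/4$ and the smoothness classes are nested up to their radii. Put $s=\beta/d$.

The kernel $\Pi_k(x,y)$ is $O(k)$ and vanishes unless $x$ and $y$ share a cube. Thus $\Pi_k$ is uniformly bounded in supremum norm. Taylor's theorem gives $\|p-p_k\|_\infty\lesssim k^{-s}$, uniformly in $\beta\le d$.

For Hilbert-valued $U$, write $\operatorname{Var}U=\mathbb E\|U-\mathbb EU\|^2$. For a sample of size $\nu$, the Poisson moment formulas give
$$\operatorname{Var}\int\varphi\,d\mu\lesssim\frac1\nu\int\|\varphi\|^2,\qquad \operatorname{Var}\hat q_k(x)\lesssim\frac k\nu,\qquad \mathbb E\{\hat q_k(x)-q_k(x)\}^4\lesssim\frac{k^2}{\nu^2}+\frac{k^3}{\nu^3}.\tag{3}$$

Let $\theta_w^*$ represent a Taylor polynomial of $\tau$ on $w$. Its error is $O(\delta)$, so $\theta^*_w\in\Theta$ and $|M_w(\theta_w^*)|\lesssim\delta$. The map $M_w$ is Lipschitz. Since $\partial_2T\ge c$ and $u$ is orthonormal,
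$$(\theta-\theta')^\top\{M_w(\theta)-M_w(\theta')\}\ge c|\theta-\theta'|^2\qquad(\theta,\theta'\in\Theta).\tag{4}$$
Consequently, any minimizer $\hat\theta_w$ of $|\hat M_w|$ satisfies
$$|\hat\theta_w-\theta_w^*|\lesssim\delta+\sup_\Theta|\hat M_w-M_w|.\tag{5}$$

**Lemma 2 (Variance).** *For any external outcome distribution, $\|\mathbb EU_Q\|+|\mathbb EV_Q|\lesssim|Q|$, and*
$$\operatorname{Var}U_Q\lesssim|Q|\Big(\frac J{\nu_0\nu}+\frac1n\Big),\qquad \operatorname{Var}V_Q\lesssim|Q|\Big(\frac{J_{\rm tr}}{n^2}+\frac{J_{\rm ex}}{nN}\Big).$$

*Proof.* The functions $F$ and $\Gamma$ are bounded, which bounds the means. The treated term has variance $O(|Q|/n)$.

Condition on the pilot and consider a nonconstant monomial of (2). Single out the factor $b$ if it is present, and otherwise a factor of highest resolution. Let $\varphi$ be the product of the coefficient and the other estimated factors. Given $\varphi$, the term is a constant plus either $\int_Q\varphi\,d\mu$ or $\int_Q\Pi_k\varphi\,d\mu$. By (3) and contraction in $L^2(Q)$, its conditional variance is $O(\nu_0^{-1}\int_Q\|\varphi\|^2)$.

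The resolutions of the other factors form a sublist of $(J,\nu)$, $(K,K)$ or $(K,\nu)$. Independence and (3) give $\mathbb E\|\varphi(x)\|^2\lesssim J/\nu$. The conditional mean is a term of the same kind with one factor fewer. Repeating the argument bounds the variance given the pilot by $C|Q|J/(\nu_0\nu)$.

It remains to bound the variance of $\int_QF$ due to the pilot. This integral is a sum of independent integrals over pilot cubes $Q'$, with $|Q'|\le1/k_0$. The value $F(x)\in\mathcal H$ is Lipschitz in $\bar q(x)$. Each integral therefore has variance $O(|Q'|^2k_0/\nu)=O(|Q'|/\nu)$, for a total of $O(|Q|/n)$.

The argument for monomials also applies to the four products in $\Gamma$. ∎

**Lemma 3 (Bias).** *Suppose the anchor mean is $p$, and let the auxiliary mean $q$ be arbitrary. Put $D_w=\langle(p-q_J)^2\rangle_w$. Then*
$$\sup_\Theta\Big|H^{-d}\sum_{Q\subset w}\mathbb EU_Q-M_w\Big|\lesssim\delta+J^{-2s}+D_w .$$

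*Proof.* Let $\varepsilon_k=b-b_k=p-q_k$. The multiplier of $c_2$ in (2) is $b^2-\varepsilon_J^2$. For the cubic term, use
$$b^3-3bb_K^2+2b_K^3=\varepsilon_K^2(3b-2\varepsilon_K),\qquad 2bb_J-2bb_K-b_J^2+b_K^2=\varepsilon_K^2-\varepsilon_J^2 .$$
These identities show that the multiplier of $c_3$ is $b^3-\varepsilon_K^2(3\varepsilon_\nu-2\varepsilon_K)-3b_\nu\varepsilon_J^2$. Taylor expansion around $\bar q$ gives, uniformly in $\theta$,
$$|F-uT(p,\theta^\top u)|\lesssim b^4+\varepsilon_J^2+\varepsilon_K^2(|\varepsilon_K|+|\varepsilon_\nu|).$$

For $k\le J$, put $z_k=\Pi_k\varepsilon_J=p_k-q_k$. These functions are bounded, and $|\varepsilon_k|\lesssim k^{-s}+|z_k|$. For $k\in\{k_0,\nu,K\}$, contraction gives $\langle z_k^2\rangle_w\le D_w$. Therefore
$$\big\langle\varepsilon_K^2(|\varepsilon_K|+|\varepsilon_\nu|)\big\rangle_w\lesssim\big\langle z_K^2+K^{-2s}(\nu^{-s}+|z_K|+|z_\nu|)\big\rangle_w\lesssim D_w+(K^2\nu)^{-s}.$$
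Truncating the pilot reduces its distance to $p$. Hence (3) gives
$$\mathbb E\langle b^4\rangle_w\lesssim k_0^{-4s}+D_w+(k_0/\nu)^2.$$
Finally, $(k_0/\nu)^2=\delta$, and $J\le\nu^2\delta$ implies both $K^2\nu\ge J^2$ and $k_0^4\ge J^2$. ∎

**Lemma 4 (Clipping).** *Let $W_i$ be independent elements of a separable Hilbert space. Suppose $\|\mathbb EW_i\|\le C_0\delta/l$ and $\sum_i\operatorname{Var}W_i\le C_0\delta^2/l$. Their sum $Z$, clipped at level $l$, satisfies*
$$\Pr\Big(\big\|Z-\textstyle\sum_i\mathbb EW_i\big\|>C\delta y\Big)\le2e^{-ly}\qquad(y\ge1).$$

*Proof.* Let $B=2C_0\delta/l$. Clipping moves $W_i$ by at most
$$(\|W_i-\mathbb EW_i\|-B/2)_+\le\|W_i-\mathbb EW_i\|^2/(2B).$$
The total bias is thus at most $\delta/4$. Clipping is 1-Lipschitz, so it does not increase variances.

For independent centered Hilbert-valued variables with norms at most $M$ and total variance at most $v$, the norm of the sum exceeds $x$ with probability at most $2\exp\{-x^2/(2v+2Mx)\}$ (Pinelis, 1994). Apply this with $M=2B$ and $v=C_0\delta^2/l$. ∎

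**Lemma 5 (Accuracy of a proposal).** *Suppose both roles use samples of mean $p$ and size $\nu\ge n$. Clip at a level $l\in[1,\ell]$, and let $\nu\le J\le\nu^2H^d\delta^2/l$ and $J^{-2s}\le\delta$. Then*
$$\Pr(|\hat\theta_w-\theta_w^*|>C\delta y)\le2e^{-ly}\qquad(y\ge1).$$
*If $l=\ell'$, then also $\|\hat\theta-\theta^*\|_m\lesssim\delta$ with probability at least $1-2e^{-3\ell}$.*

*Proof.* By (1) and Lemma 2, the variables $U_Q/H^d$ satisfy the hypotheses of Lemma 4. In Lemma 3, $D_w\lesssim J^{-2s}\le\delta$. The first claim now follows from (5).

For the second, let $\xi_w=\ell'\{|\hat\theta_w-\theta_w^*|/(C\delta)-1\}_+$. These variables are independent, with $\Pr(\xi_w>y)\le e^{-y}$. Put $B=3\ell+\log m$. Then $\max_w\xi_w\le B$ except with probability $e^{-3\ell}$. Moreover,
$$\mathbb E\exp\{(\xi_w\wedge B)^2/(2B)\}\le1+\mathbb E[\xi_w^2e^{\xi_w/2}]/(2B)\le1+8/B .$$
By Markov's inequality, $\sum_w(\xi_w\wedge B)^2\le16m+6\ell B$ except with probability $e^{-3\ell}$. This bound is $O(m+\ell^2)=O(m\ell'^2)$, which proves the claim. ∎

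### A.3 Auxiliary Results for the Lower Bounds

On a non-collapsible scale, fix an interior point $(p_*,t_*)$ with $\partial_1^2T\ne0$. Let $\lambda$ be uniform on $[0,2\pi]$. The implicit function theorem gives a smooth function $t(a)$ near zero, with $t(0)=t_*$ and
$$\mathbb E\,T\{p_*+a\cos\lambda,\ t(a)\}=T(p_*,t_*).\tag{6}$$
Differentiation gives $t'(0)=0$ and $t''(0)=-\partial_1^2T/(2\partial_2T)\neq0$. Hence $|t(a)-t_*|\asymp a^2$.

Let $\zeta:\mathbb R^d\to[0,1]$ be smooth, supported in $(-1/2,1/2)^d$, and equal to one on $[-1/4,1/4]^d$. Given $\delta\le1$, put $h=\delta^{1/(2\beta)}$. Take a cube $w$ with center $x_w$ and side $H$, where $h\vee\delta^{1/\gamma}\le H\le1$. For independent uniform phases $\lambda_j$ and a small constant $\eta$, define
$$a(x)=\eta\sqrt\delta\,\zeta\Big(\frac{x-x_w}H\Big),\qquad \Phi(x)=\sum_{j\in\mathbb Z^d}\lambda_j\,\zeta\Big(\frac{x/h-j}2\Big),$$
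$$p^\lambda=p_*+a\cos\Phi,\qquad \tau_1=t\circ a .$$

Derivatives of order $i$ of $p^\lambda-p_*$ are $O(\eta h^{\beta-i})$. Because $t'(0)=0$, those of $\tau_1-t_*$ are $O(\eta^2\delta H^{-i})=O(\eta^2H^{\gamma-i})$. Conditions 3 and 4 therefore hold for small $\eta$. On the concentric cube of side $H/2$,
$$|\tau_1-t_*|\gtrsim\delta.\tag{7}$$

At each $x$, some $\lambda_j$ has coefficient exactly one in $\Phi(x)$. Thus $\Phi(x)$ is uniform modulo $2\pi$. Sets more than $2h$ apart in supremum distance depend on disjoint phases.

Consider three laws of the full dataset, with binary outcomes and the phases averaged out.

| Law | Trial baseline | Trial effect | External baseline |
|---|---|---|---|
| $P_0$ | $p_*$ | $t_*$ | $p_*$ |
| $P_1$ | $p^\lambda$ | $\tau_1$ | $p^\lambda$ |
| $P_2$ | $p_*$ | $t_*$ | $p^\lambda$ |

**Lemma 6.** *If $Nh^d$ is below a sufficiently small constant, then*
$$1+\chi^2(P_1\|P_2)\le\exp(CnNH^dh^d\delta^2),\qquad 1+\chi^2(P_1\|P_0)\le\exp(CN^2H^dh^d\delta^2).$$

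*Proof.* Condition on all covariates and treatments, whose law is the same in the three cases. Units outside $w$ contribute nothing. Join two units in $w$ when their covariates are within supremum distance $2h$. Under each law, the outcomes of different connected components are independent. By (6), an isolated unit has the same outcome law in all three cases.

For a component of size $k\ge2$, each outcome pattern has probability $\mathbb E\prod_{i=1}^k(\pi_i+\Delta_i)$. Here $\pi_i$ is the probability under $P_0$, $\mathbb E\Delta_i=0$, and $|\Delta_i|\lesssim\sqrt\delta$. Expanding the product shows that this probability is within $C^k\delta$ of $\prod_i\pi_i$. It is also at least $c^k$. The component's $\chi^2$ divergence is therefore at most $C^k\delta^2$. Between $P_1$ and $P_2$, it is zero unless the component contains a trial participant.

For each set $G$ of at least two units that contains a trial participant, put
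$$W_G=C^{|G|}\delta^2\,\mathbf 1\{G\text{ lies in }w\text{ and is connected}\}.$$
The conditional value of $1+\chi^2(P_1\|P_2)$ is a product over components. It is at most the sum of $\prod W_G$ over all families of disjoint sets $G$. Disjoint sets have independent covariates, so
$$1+\chi^2(P_1\|P_2)\le\prod_G(1+\mathbb EW_G)\le\exp\Big(\sum_G\mathbb EW_G\Big).$$

There are at most $n(2N)^{k-1}/(k-1)!$ such sets of size $k$. A union bound over spanning trees bounds the probability in the indicator by $k^{k-2}CH^d(Ch^d)^{k-1}$. Since $k^{k-2}/(k-1)!\le e^k$,
$$\sum_G\mathbb EW_G\le nH^d\delta^2\sum_{k\ge2}C^k(Nh^d)^{k-1}\lesssim nNH^dh^d\delta^2.$$
For $P_0$, count all sets $G$. This replaces the factor $n$ by $2N$. ∎

### A.4 Proof of Theorem 1

*Upper bounds.* In part (a), extend $T$ in the form $\alpha_0(t)+\alpha_1(t)p$. Then $M_w$ is affine in $(p,g_1)$. Substituting one sample from each trial arm gives an unbiased estimate with $\mathcal H$-variance $O(1/(nH^d))$. Take $\delta=\delta_0$ and apply (5).

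In part (b), take $\delta=\delta_0\vee N^{-2/\kappa}$ and use external controls in both roles, with $l=1$ and $J=N^2H^d\delta^2$. Then $J\ge\delta^{-d/(2\beta)}$. Lemma 5 gives $\mathbb E|\hat\theta_w-\theta^*_w|^2\lesssim\delta^2$ in every window, which bounds both risks. Using trial controls instead gives the bound with $N=n$.

*Lower bounds.* On any scale, fix $p=q$ at a constant and vary only $\tau$. The controls are then uninformative. What remains is binary regression through the smooth increasing link $T(p,\cdot)$. The standard bump constructions (Tsybakov, 2009, Sections 2.5–2.6) give
$$\inf_{\hat\tau}\sup_{\mathcal A_\beta}R(\hat\tau)\gtrsim\delta_0.\tag{8}$$

Now let the scale be non-collapsible, with $N^{-2/\kappa}>\delta_0$. This forces $\gamma>2\beta$, so $h\le\delta^{1/\gamma}$ in Appendix A.3. Take $\delta=cN^{-2/\kappa}$ and $H\in[\delta^{1/\gamma},2\delta^{1/\gamma}]$. Then
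$$N^2H^dh^d\delta^2\lesssim c^\kappa,\qquad Nh^d=\frac{N^2\delta^\kappa}{N\delta^{2+d/\gamma}}\le c^{d/(2\beta)}.$$
For small $c$, Lemma 6 shows that $P_0$ and $P_1$ are within total variation distance $1/2$. Both are mixtures of aligned laws. With $x_w=x_0$, Le Cam's two-point bound and (7) give pointwise risk $\gtrsim\delta$.

For the integrated loss, tile $[0,1]^d$ by such cubes. Switch the perturbation on or off in each, using independent phases. The derivative bounds still hold because the supports are disjoint. Given the covariates and treatments, outcomes in different cubes are independent, so the same distance bound applies when one switch changes. Assouad's lemma gives squared risk $\gtrsim H^{-d}\cdot H^d\delta^2=\delta^2$.

A trial-only learner is a learner for the problem with $N=n$, which proves the last claim. ∎

### A.5 Proof of Theorem 2

Let $k=\kappa$ for the pointwise loss and $k=\kappa_0$ for the integrated loss. By Theorem 1, it suffices to prove a lower bound of order $\rho=\rho_k(nN)$. Put $B=\rho/\delta_0$. By (8), we may assume that $B$ exceeds any given constant. In particular, $\gamma>2\beta$ and $nN\rho^k=1+\log B$.

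Take $\delta=c\rho$. For the pointwise loss, use the cube of side $H=\delta^{1/\gamma}$ centered at $x_0$. For the integrated loss, use the unit cube, with $H=1$. In both cases,
$$nNH^dh^d\delta^2=c^k(1+\log B),\qquad nH^d\delta^2\ge(cB)^{2+d/\gamma}.$$
Choose $c$ small and then $B$ large. The ratio of these two quantities is $Nh^d$, which is then small. Lemma 6 gives $1+\chi^2(P_1\|P_2)\le eB$.

Every law in the mixture $P_2$ has a constant trial baseline and effect. Robustness and the Cauchy–Schwarz inequality give
$$\mathbb E_{P_1}\|\hat\tau-t_*\|\le\sqrt{eB}\,\big(\mathbb E_{P_2}\|\hat\tau-t_*\|^2\big)^{1/2}\le\Lambda\delta_0\sqrt{eB}.$$
By (7), $\|\tau_1-t_*\|\ge c'B\delta_0$. For $B$ large enough in terms of $\Lambda$,
$$\mathbb E_{P_1}\|\hat\tau-\tau_1\|\ge\delta_0\big(c'B-\Lambda\sqrt{eB}\big)\ge c'\rho/2.$$
Since $P_1$ is a mixture of laws in $\mathcal A_\beta$ with effect $\tau_1$, the theorem follows. ∎

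### A.6 Proof of Theorem 3

We first show that
$$\Pr(\|\hat\tau_\delta-\tau\|>C_2\delta)\le6e^{-3\ell}\tag{9}$$
in each of two cases:

- (i) $q=p$ and $J_{\rm ex}^{-2s}\le\delta$;
- (ii) $q$ is arbitrary and $J_{\rm tr}^{-2s}\le\delta$.

It suffices to show that the chosen coefficients are within $O(\delta)$ of $\theta^*$ in $\|\cdot\|_m$.

*The validation statistics.* Condition on the proposals. We have $\|\omega\|_m\le1$, and hence $m^{-1}\sum_w|\omega_w|\le1$. By Lemma 2 and (1), each summand of $Z_1$ or $Z_2$ has mean $O(\delta/\ell)$. The total variance of either sum is at most a constant times
$$\frac1{mH^d}\Big(\frac{J_{\rm tr}}{n^2}+\frac{J_{\rm ex}}{nN}\Big)\le\frac{\delta^2}{m\ell'}+\frac{\delta^2}\ell\le\frac{2\delta^2}\ell .$$
In both cases $J_{\rm ex}^{-2s}\le\delta$. Put $\bar D=m^{-1}\sum_w|\omega_w|D_w$, with $J=J_{\rm ex}$. By Lemmas 3 and 4, with probability at least $1-4e^{-3\ell}$,
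$$\Big|Z_1-\frac1m\sum_w\omega_w^\top M_w(\hat\theta^{\rm ex}_w)\Big|\lesssim\delta+\bar D,\qquad \Big|Z_2-\frac1m\sum_w|\omega_w|\langle\Gamma\rangle_w\Big|\lesssim\delta.\tag{10}$$
Self-adjointness of the projections gives
$$\langle\Gamma\rangle_w=\big\langle(p_{J_{\rm tr}}-q_{J_{\rm ex}})(p-q)\big\rangle_w.\tag{11}$$

*Case (i).* By Lemma 5, $\|\hat\theta^{\rm ex}-\theta^*\|_m\lesssim\delta$ except with probability $2e^{-3\ell}$. On this event, $\|M(\hat\theta^{\rm ex})\|_m\lesssim\delta$. Also $\bar D\lesssim\delta$, and (11) vanishes. By (10), $Z_1\vee Z_2\le C_1\delta$ for large enough $C_1$. The external proposal is therefore accepted, and it is accurate.

*Case (ii).* By Lemma 5, $\|\hat\theta^{\rm tr}-\theta^*\|_m\lesssim\delta$ except with probability $2e^{-3\ell}$. If the external proposal is rejected, we are done. Suppose it is accepted.

Put $z=p_{J_{\rm ex}}-q_{J_{\rm ex}}$ and $v=p_{J_{\rm tr}}-p_{J_{\rm ex}}$. Both lie in the range of $\Pi_{J_{\rm ex}}$, so (11) gives
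$$\langle\Gamma\rangle_w=\langle(z+v)z\rangle_w\ge\tfrac12\langle z^2\rangle_w-\tfrac12\langle v^2\rangle_w .$$
Since $\|v\|_\infty^2\lesssim J_{\rm tr}^{-2s}\le\delta$, it follows that
$$D_w=\langle z^2\rangle_w+\langle(p-p_{J_{\rm ex}})^2\rangle_w\le2\langle\Gamma\rangle_w+C\delta .$$
Acceptance and the second inequality in (10) thus give $\bar D\lesssim\delta$. Acceptance and the first inequality then give
$$\frac1m\sum_w\omega_w^\top M_w(\hat\theta_w^{\rm ex})\le C\delta.$$
We also have $\|M(\hat\theta^{\rm tr})\|_m\lesssim\delta$. By (4) and the definition of $\omega$,
$$c\|\hat\theta^{\rm ex}-\hat\theta^{\rm tr}\|_m\le\frac1m\sum_w\omega_w^\top\{M_w(\hat\theta_w^{\rm ex})-M_w(\hat\theta_w^{\rm tr})\}\lesssim\delta .$$
The accepted proposal is therefore accurate. This proves (9).

*Range of validity.* The condition $J^{-2s}\le\delta$ means $J\ge\delta^{-d/(2\beta)}$.

For the pointwise loss, $m=1$ and $\ell'=\ell$. Case (ii) applies when $n^2\delta^\kappa\ge\ell$. Under alignment, case (i) applies when $nN\delta^\kappa\ge\ell$.

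For the integrated loss, $mH^d=1$. Case (ii) applies when $n^2\delta^\kappa\ge\ell'$. Under alignment, case (i) applies when $N^2\delta^\kappa\ge\ell'$ and $nN\delta^{\kappa_0}\ge\ell$. Here $\ell'\le1\vee C\delta^{d/(2\gamma)}\log n$. For $\nu\ge n$, $\delta\ge\nu^{-2/\kappa}$ and $n$ large,
$$\nu^2\delta^\kappa\ge1\vee\nu^{d/(\gamma\kappa)}\delta^{d/(2\gamma)}\ge\ell' .$$

For either loss, (9) therefore holds at every grid value $\delta\ge r$. Here $r=r_\beta(n)$ on $\mathcal M_\beta$, and $r=r_\beta(N)$ on $\mathcal A_\beta$.

*Selection.* Let $\delta_j=2^j\delta_0\ge r$. By (9), except with probability $C8^{-j}$, we have $\|\hat\tau_\delta-\tau\|\le C_2\delta$ at every grid value $\delta\ge\delta_j$. On that event, $\delta_j$ satisfies the rule in Step 3. The selected estimate is then within $2C_2\delta_j$ of $\hat\tau_{\delta_j}$, so
$$\Pr(\|\hat\tau-\tau\|>3C_2\delta_j)\le C8^{-j}.$$
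The loss is bounded and the largest grid value is of constant order. Summing over the grid gives
$$\mathbb E\|\hat\tau-\tau\|^2\lesssim r^2+\delta_0^2\sum_{j\ge0}4^j8^{-j}\lesssim r^2 .\qquad∎$$

### A.7 Proofs of Remarks 1 and 2

*Remark 1.* For the upper bound, discard the treated external units. For the lower bound, give them mean $T(p^\lambda,\tau_1)$ under both $P_1$ and $P_2$. The first inequality of Lemma 6 is unchanged, so only (8) needs replacing.

Let $\delta=4\Lambda\delta_0$. Let $\tau'$ equal $t_*$ plus a $\gamma$-smooth bump at $x_0$, of height $\delta$ and width $C\delta^{1/\gamma}$. Take constant baselines $p_*$ and external effect $\tau'$, and compare the trial effects $t_*$ and $\tau'$. The $\chi^2$ divergences between the two laws are at most $\exp(Cn\delta^{2+d/\gamma})$, which is bounded in terms of $\Lambda$.

Under the first law, robustness gives $\Pr(|\hat\tau(x_0)-t_*|\le\delta/2)\ge3/4$. By Cauchy–Schwarz, this event has probability bounded away from zero under the second law, which is aligned. Under that law, the error on the event is at least $\delta/2$. ∎

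*Remark 2.* Thinning with approximate densities multiplies each intensity by $1+O(\delta_0)$. All variance bounds persist. The expectations in Appendices A.2, A.4 and A.6 change by $O(\delta_0)$, because they are averages of bounded products and the projections are bounded in supremum norm. The pilot's mean also changes by $O(\delta_0)$. These changes are absorbed in the $O(\delta)$ terms.

For densities of Hölder order greater than $\gamma$, a piecewise polynomial density estimate on held-out data has uniform error $O(\delta_0)$ with probability $1-O(1/n)$. The exceptional event adds $O(1/n)=O(\delta_0^2)$ to the squared risk. ∎
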